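# IS AMENABILITY NECESSARY FOR RAPID MIXING?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broder's Markov chain moves among the perfect and near-perfect matchings of a graph with $2n$ vertices and at least one perfect matching. Jerrum and Sinclair proved that it is rapidly mixing when the graph is *amenable*, that is, when the ratio $q$ of near-perfect to perfect matchings is polynomially bounded. The converse is proved here for bipartite graphs: whenever $q\ge 16n^2$, the relaxation time is at least $\sqrt q/10$. The exponent is best possible, and the bound is witnessed by a single edge.

For nonbipartite graphs the converse is false. There are graphs, one edge away from bipartite, on which $q$ is exponential and the chain is rapidly mixing. This follows from a formula that gives the relaxation time within a polynomial factor, provided that matchings with four unmatched vertices are at most polynomially more numerous than near-perfect ones.

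Finally, on bipartite graphs, relaxation time at most $n^{13}$ can be distinguished from relaxation time at least $2^{n^{1/10}}$ in deterministic polynomial time if and only if the 0-1 permanent has a deterministic fully-polynomial approximation scheme.

**Key words.** permanent, perfect matchings, Markov chains, rapid mixing, derandomisation

**AMS subject classifications.** 05C70, 60J10, 68Q25, 68W25

## 1. Summary

Let $G$ be a graph with $2n$ vertices that has a perfect matching, and let $m_k$ be the number of its matchings with $k$ edges. Set
$$q=\frac{m_{n-1}}{m_n},\qquad r=\frac{m_{n-2}}{m_{n-1}}.$$
Following Jerrum and Sinclair [8], we call a family of graphs *amenable* if $q$ is bounded by a polynomial in $n$. They showed that on an amenable family the Markov chain of Broder [3] is rapidly mixing, and they deduced a randomised approximation scheme for the corresponding permanents.

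Amenability does two jobs in that argument. It makes perfect matchings common in the stationary distribution, and for this it is plainly necessary. It also bounds the congestion of canonical paths, and here its necessity is not clear. We ask whether the chain can be rapidly mixing on a family that is not amenable.

Earlier work gives upper bounds and examples. The upper bound of [8] was sharpened by later path and flow arguments [5], [13]; Greenhill [6] records the relaxation time bound $O(n|E|q)$. Slow mixing is known for particular families. Berger and Rechner [1] prove it for examples among Hamiltonian, regular, threshold and planar bipartite graphs. Štefankovič, Vigoda and Wilmes [15] construct nonbipartite examples that defeat reweighted versions of the chain, and remark that Broder's chain is slow on them because $q$ is exponential. We know of no theorem that derives slow mixing from a large value of $q$.

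For approximate counting, the chain has been superseded in bipartite graphs [9], [4] and recently in all graphs [12]. Those algorithms use other chains and do not determine where the original one works.

Our first result answers the question for bipartite graphs: **the chain is rapidly mixing if and only if the family is amenable.** When $q\ge16n^2$, there is an edge that is neither almost always present nor almost always absent, and whose ends are unmatched with probability only $O(q^{-1/2})$. The chain takes a long time to forget the state of that edge.

Our second result concerns graphs that need not be bipartite. If $r$ is polynomially bounded, then edges of this kind are the only obstruction, and they determine the relaxation time within a polynomial factor. The resulting sufficient condition for rapid mixing includes every amenable family, and also some families with exponential $q$. Thus the answer to our question changes when a single edge is added to a bipartite graph. We do not settle the case of nonbipartite graphs with superpolynomial $r$.

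Our third result concerns the recognition of rapid mixing, a problem that is intractable for general succinctly described chains under standard assumptions [2]. For Broder's chain on bipartite graphs, our first result shows that the randomised amenability test of [8, § 5] solves it, up to a polynomial gap. We prove that removing the randomness, even with a very large gap, is equivalent to finding a deterministic fully-polynomial approximation scheme (fptas) for the 0-1 permanent. The existence of such a scheme is open; see [10] for recent progress.

Section 2 defines the chain and the edge bottlenecks. The three results are proved in §§ 3, 4 and 5, and § 6 lists open problems.

## 2. The chain and its edge bottlenecks

Throughout, $G$ is a simple graph with edge set $E$, with $2n\ge4$ vertices and a perfect matching. The *holes* of a matching are its unmatched vertices, and a matching is *near-perfect* if it has two holes. We write $\oplus$ for symmetric difference, and $\mathrm{poly}(n)$ for a polynomial that does not depend on $G$.

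The sequence $(m_k)$ is log-concave: $m_{k-1}m_{k+1}\le m_k^2$. This remains true when matchings are counted with nonnegative edge weights [7]. In particular, $r\le q$.

The state space $\Omega$ of Broder's chain consists of the perfect and near-perfect matchings. In state $M$ the chain stays put with probability $\frac12$. Otherwise it selects $e\in E$ uniformly and acts as follows:

(i) if $M$ is perfect and $e\in M$, it *deletes* $e$;

(ii) if both ends of $e$ are holes, it *inserts* $e$;

(iii) if exactly one end of $e$ is a hole, it *slides*, adding $e$ and removing the edge of $M$ at the other end;

(iv) in the remaining cases it stays at $M$.

Every transition between distinct states has probability $1/(2|E|)$, so the stationary distribution is uniform. The *relaxation time* $\tau$, the reciprocal of the spectral gap, is
$$\tau=2|E|\max_f\frac{\Sigma(f)}{D(f)},\tag{1}$$
where $f$ ranges over nonconstant functions on $\Omega$ and
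$$\Sigma(f)=\min_c\sum_{M\in\Omega}(f(M)-c)^2,\qquad D(f)=\sum_{\{M,M'\}}(f(M)-f(M'))^2.$$
The last sum is over unordered pairs joined by a transition.

The total variation mixing time lies between $(\tau-1)\ln2$ and $\lceil\tau\ln(4|\Omega|)\rceil$ [11, Chap. 12]. Hence rapid mixing is equivalent to a polynomial bound on $\tau$. By [8, Thm. 3.6] the conductance $\Phi$ is at least $1/(16|E|q^2)$, and $\tau\le2/\Phi^2$ by [14]. Therefore
$$\tau\le512|E|^2q^4.\tag{2}$$

Let $p(e)$ be the fraction of near-perfect matchings that contain the edge $e$, and $h(v)$ the fraction that have a hole at $v$. For $e=uv$, put $h(e)=h(u)+h(v)$. Call $e$ *undecided* if
$$\frac1{4|E|}\le p(e)\le1-\frac1{4|E|}.$$
Call a near-perfect matching *typical* if it contains every edge for which $p(e)$ lies above this range, and no edge for which $p(e)$ lies below it.

By a union bound, at least three quarters of the near-perfect matchings are typical. Since $m_{n-1}\ge2$, there are at least two typical matchings, so some edge is undecided. Define
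$$\eta=\min\{h(e):e\text{ is undecided}\}.$$
Deleting the edge at $v$ from each perfect matching shows that $h(v)\ge1/q$. Thus $\eta\ge2/q$.

**LEMMA 2.1.** *The relaxation time satisfies $\tau\ge1/(4\eta)$.*

*Proof.* Let $f$ be the indicator of an undecided edge $e$. Then
$$\Sigma(f)\ge m_{n-1}\,p(e)(1-p(e))\ge \frac{m_{n-1}}{8|E|}.$$
A transition that adds $e$ must select $e$, and must start from a near-perfect matching with a hole at an end of $e$. Hence $D(f)\le h(e)m_{n-1}$. Now apply (1). □

## 3. The converse for bipartite graphs

**THEOREM 3.1.** *If $G$ is bipartite and $q\ge16n^2$, then $\eta\le5/(2\sqrt q)$, and hence $\tau\ge\sqrt q/10$.*

Together with (2), this gives the characterisation.

**COROLLARY 3.2.** *Broder's chain is rapidly mixing on a family of bipartite graphs with perfect matchings if and only if the family is amenable.* □

The proof rests on an inequality of Jerrum, Sinclair and Vigoda [9], who used it to obtain an upper bound on mixing time. We shall iterate it along a path, so its constant must be exactly 1, and we include the argument.

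Consider a bipartite graph with sides $U,V$ and nonnegative edge weights $w$. Suppose its perfect matchings have total weight $Z>0$. For $a\in U$ and $b\in V$, let $R(a,b)$ be the total weight of the matchings whose holes are exactly $a$ and $b$, divided by $Z$.

**LEMMA 3.3** (Jerrum, Sinclair and Vigoda). *For all $a,a'\in U$ and $b,b'\in V$ such that $a'b$ is an edge,*
$$w(a'b)\,R(a,b)\,R(a',b')\le R(a,b').$$

*Proof.* Let $X$ have holes $a,b$, and let $Y$ have holes $a',b'$. The component $P$ of $X\oplus Y$ that contains $b$ is a path starting at $b$, possibly without edges. It enters $U$ only along edges of $Y$, so it avoids $a'$. Hence
$$X'=X\oplus P,\qquad Y'=(Y\oplus P)\cup\{a'b\}$$
are matchings. The product of their weights is $w(a'b)w(X)w(Y)$. Between them they have just two holes, $a$ and $b'$, so one is perfect and the other has both holes.

The unordered pair $\{X',Y'\}$ determines $(X,Y)$. Indeed, only $Y'$ contains $a'b$, and after removing that edge we can switch the component containing $b$ back again. Summing over $(X,Y)$ gives the inequality. □

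*Proof of Theorem* 3.1. Let $U,V$ be the sides of $G$. Add a vertex $u^*$ adjacent to all of $V$ and a vertex $v^*$ adjacent to all of $U$, with no edge between them. The perfect matchings of the enlarged graph correspond bijectively to the near-perfect matchings of $G$. In the enlarged graph, with unit weights,
$$R(u,v^*)=h(u),\qquad R(u^*,v)=h(v),\qquad R(u^*,v^*)=1/q,$$
and $R(u,v)=p(uv)$ for $uv\in E$. Two applications of Lemma 3.3 give, for $u,u'\in U$ and $v\in V$,
$$h(u)h(v)\le1/q\qquad\text{if }uv\in E,\tag{3}$$
$$h(u)\ge p(uv)\,h(u')\qquad\text{if }uv,\,u'v\in E.\tag{4}$$

Put $\theta=5/(4\sqrt q)$. The fraction of near-perfect matchings having a hole at some vertex $x$ with $h(x)\le\theta$ is at most $2n\theta\le\frac58$. So there is a typical matching $N$ both of whose holes have $h>\theta$. Since $G$ has a perfect matching, $N$ has an augmenting path
$$u_0,\ v_1,\ u_1,\ \dots,\ v_k,\ u_k,\ v_{k+1},$$
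where $u_i\in U$, $v_i\in V$, and $e_i=u_iv_i\in N$ for $1\le i\le k$.

Suppose that every undecided edge has an end with $h>\theta$. Let $I$ consist of $0$, $k+1$, and the indices $i$ for which $e_i$ is undecided. Let $j$ be the least positive element of $I$ with $h(v_j)>\theta$; it exists because $k+1$ qualifies. Let $i$ be the preceding element of $I$. Then $h(u_i)>\theta$, either because $i=0$, or because $e_i$ is undecided and $h(v_i)\le\theta$.

The edges $e_{i+1},\dots,e_{j-1}$ lie in a typical matching and are not undecided. Each therefore has $p>1-1/(4|E|)$, and the product of these probabilities is at least $\frac34$. Repeated use of (4) gives $h(u_{j-1})>3\theta/4$. Consequently
$$h(u_{j-1})h(v_j)>\frac{3\theta^2}{4}=\frac{75}{64q},$$
which contradicts (3).

Some undecided edge therefore has $h\le\theta$ at both ends, and $\eta\le2\theta$. Lemma 2.1 completes the proof. □

*Remarks.* (a) The slow mixing is not caused by a few exceptional states. Each side of the cut has stationary probability at least $1/(8|E|)$, while the stationary chain crosses it at a given step with probability at most $5/(2|E|\sqrt q)$.

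(b) The relaxation time can be much larger than $\sqrt q$. If one component of $G$ is a 4-cycle and $q\ge4$, the edges of that component are undecided and have $h(e)=2/q$. Hence $\tau\ge q/8$.

## 4. Rapid mixing without amenability

We now drop the assumption that $G$ is bipartite, and prove an upper bound to go with Lemma 2.1.

**THEOREM 4.1.** *For every graph with $2n\ge4$ vertices and a perfect matching,*
$$\frac1{4\eta}\le\tau\le\mathrm{poly}(n)\,\frac{r^2}{\eta}.$$
*In particular, on a family with polynomially bounded $r$, the chain is rapidly mixing if and only if $1/\eta$ is polynomially bounded.*

Since $r\le q$ and $1/\eta\le q/2$, the sufficient condition holds for every amenable family. Before proving the theorem we draw two consequences: Theorem 3.1 needs bipartiteness, and its exponent is sharp.

**COROLLARY 4.2.** (a) *There are arbitrarily large graphs of maximum degree 6, each made bipartite by deleting one edge, for which $q\ge3^{(n-1)/3}$ and $\tau\le\mathrm{poly}(n)$.*

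(b) *There are arbitrarily large bipartite graphs for which $q\ge2^{n/2}$ and $\tau\le\mathrm{poly}(n)\sqrt q$.*

*Proof.* Both examples are built from a sequence of independent sets $V_i$, called layers, in which consecutive layers are completely joined. Suppose a matching has $g_i$ holes in $V_i$ and $k_i$ edges between $V_{i-1}$ and $V_i$. The $g_i$ determine the $k_i$.

To choose such a matching, split each layer into holes, vertices matched to the left and vertices matched to the right, and then pair off vertices across each gap. For feasible $(g_i)$, the number of choices is
$$\prod_i\frac{|V_i|!}{g_i!}\ \prod_i\frac1{k_i!}.\tag{5}$$

(a) Take layers $V_0,\dots,V_{2L}$, with $|V_0|=2$ and all other layers of size 3. Add the edge $e_0$ inside $V_0$. Then $n=3L+1$. We count a matching that contains $e_0$ by setting $g_0=2$ in (5).

The even layers contain two more vertices than the odd layers, so a perfect matching contains $e_0$. It then has $(k_{2j-1},k_{2j})=(0,3)$ for every $j$. Hence $m_n=6^L$.

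If $V_{2j-1}$ has no hole, then $k_{2j-1}+k_{2j}=3$, and so $k_{2j-1}!\,k_{2j}!\ge2$. Thus (5) is $O(18^L)$ whenever at most four holes lie outside $V_0$. Summing over the possible vectors $(g_i)$ gives
$$m_{n-1}=O(L^218^L),\qquad m_{n-2}=O(L^418^L).$$

Now put one hole in $V_{2L}$ and a second hole in any even layer, and do not use $e_0$. Then $\{k_{2j-1},k_{2j}\}=\{1,2\}$ for every $j$, and (5) is at least $18^L$. By symmetry within layers, every vertex of an even layer is a hole in at least $18^L/3$ near-perfect matchings. Every edge meets an even layer. Therefore
$$q\ge3^L,\qquad r=O(L^4),\qquad 1/\eta=O(L^2),$$
and Theorem 4.1 applies.

(b) Take layers $V_1,\dots,V_{2L}$ of size 2, so that $n=2L$ and $m_n=2^L$. Expression (5) never exceeds $4^L$. With one hole in $V_{2i-1}$ and one in $V_{2j}$, where $i\le j$, it equals $2^{L+j-i+1}$. It follows that
$$4^L\le m_{n-1}=O(L^24^L),\qquad q\ge2^L,\qquad r=O(L^4).$$

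A vertex of $V_{2i-1}$ is a hole in at least $2^{2L-i}$ near-perfect matchings, and a vertex of $V_{2j}$ in at least $2^{L+j-1}$. For the two ends of an edge we have $j\ge i-1$, so these numbers sum to at least $2^{3L/2}$. Hence $1/\eta=O(L^22^{L/2})$, and Theorem 4.1 applies again. □

It remains to prove the upper bound. We use randomised routes [13] together with the encoding method of [8]. The routes in [8] pass through a perfect matching each time they switch a cycle, which is too costly when $q$ is large. We instead use an auxiliary random matching to lead a hole to the cycle and back.

*Proof of Theorem* 4.1. Let $\mathcal B$ be the family of edge sets that become a matching of size at least $n-2$ after the deletion of at most two edges. These sets will serve as encodings. An $(n-2)$-matching extends to at most six near-perfect matchings, so $r\ge\frac16$. Since also $m_n\le m_{n-1}$,
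$$|\mathcal B|\le\mathrm{poly}(n)\,r\,m_{n-1}.\tag{6}$$
An *arc* of the symmetric difference of two matchings is a run of consecutive edges in one component. It may be empty or the whole component. An arc is specified by its first directed edge and its length.

*Moving the holes.* Let $X\in\Omega$, and let $K$ be near-perfect. At most two components of $X\oplus K$ are paths. The route $\gamma(X,K)$ switches these paths in turn, taking an $X$-augmenting path first if there is one. It leaves the cycles alone. Ties are broken by a fixed rule.

If a path has an end at a hole of $X$, slide that hole along the path, finishing with an insertion if the path is augmenting. Otherwise the ends of the path are the two holes of $K$. The current matching is then perfect, because either $X$ was perfect or the other path was augmenting. In this case delete an end edge and slide along the rest of the path.

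The last state of $\gamma(X,K)$ has the same holes as $K$. Every state on the route has the form
$$X\oplus S,\quad\text{where $S$ is a union of at most two arcs of $X\oplus K$ and }K\oplus S\in\mathcal B.\tag{7}$$
To check the last assertion, note that $|X\oplus S|+|K\oplus S|\ge2n-2$. If $X\oplus S$ is perfect, then $S$ consists of whole components, and $K\oplus S$ is a matching of size at least $n-2$. Otherwise $|K\oplus S|\ge n-1$, and only the vertex occupied by the moving hole can have degree two in $K\oplus S$.

*Switching a cycle.* Let $X$ be near-perfect, let $C$ be an $X$-alternating cycle, and let $K$ be near-perfect with a hole on $C$. Some transition of $\gamma(X,K)$ removes an edge of $X\cap C$. Follow the route as far as the state $X'$ just before the first such transition. No move so far has involved a vertex of $C$.

Label $C$ as $x_0x_1\cdots x_{2l-1}$ so that the next transition removes $x_0x_1$, either by deleting it or by a slide that adds an edge $zx_0$. Make that transition. Then slide the hole from $x_1$ round the cycle to $x_{2l-1}$, and select $x_{2l-1}x_0$. This last move is an insertion or a slide that removes $zx_0$. In both cases it leads to $X'\oplus C$. Finally, undo in reverse order the moves that led from $X$ to $X'$.

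This takes $X$ to $X\oplus C$ in $O(n)$ steps. Apart from the possible extra edge $zx_0$, every state on the way has the form
$$X\oplus S\oplus T,\tag{8}$$
where $S$ is as in (7), $S$ has no vertex on $C$, and $T$ is an arc of $C$. The arc $T$ is empty, is all of $C$, or is $x_0x_1\cdots x_{2i-1}$ for some $i$.

*The routes.* Let $I\in\Omega$, and let $F$ be typical. Every cycle $C$ of $I\oplus F$ contains an undecided edge. For otherwise at least three quarters of the near-perfect matchings would contain $F\cap C$, and switching $C$ would produce equally many that do not. Hence $C$ has a vertex $w_C$ with $h(w_C)\ge\eta/2$.

To go from $I$ to $F$, first follow $\gamma(I,F)$. Then switch the cycles $C_1,C_2,\dots$ of $I\oplus F$ in a fixed order. For each cycle $C$ use the procedure above, with $K$ chosen uniformly among the near-perfect matchings having a hole at $w_C$. Each choice of $K$ has probability at most $2/(\eta m_{n-1})$. The whole route has length $O(n^2)$.

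*Congestion.* Fix a state $M$. We bound the expected number of visits to $M$, summed over all pairs $(I,F)$.

Suppose first that $M=I\oplus S$ lies on $\gamma(I,F)$. The set $F\oplus S\in\mathcal B$, together with $M$, determines $I\oplus F$. The descriptions of the arcs then determine $S$, and hence $I$ and $F$. These visits contribute at most $\mathrm{poly}(n)|\mathcal B|$.

Suppose next that $M$ is visited while $C_j$ is being switched with the help of $K$. Let $X$ be the state at the start of that switch, and put $Y=I\oplus F\oplus X$. Then $Y$ is a matching with the same holes as $I$, and $X\oplus Y=I\oplus F$. In the notation of (8), record
$$B_1=K\oplus S,\qquad B_2=Y\oplus T,$$
together with $j$, the extra edge if there is one, and the descriptions of the arcs in $S$ and $T$.

By (7), $B_1\in\mathcal B$. If $T$ is empty or all of $C_j$, then $B_2\in\Omega$. Otherwise $B_2$ has $|Y|+1\ge n$ edges, and has degree two only at the ends of $T$. So $B_2\in\mathcal B$ in every case.

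We claim that $M$ and the record determine $(I,F,j,K)$. Removing the extra edge from $M$ gives $X\oplus S\oplus T$. Its symmetric difference with $B_1$ is $X\oplus K\oplus T$. This agrees with $X\oplus K$ at every vertex of $S$, so the arcs of $S$ can be traced in it. We thus recover $K$ and $X\oplus T$.

Taking the symmetric difference with $B_2$ now gives $X\oplus Y$. In this graph we trace $T$, and so recover $X$. Switching back the paths and $C_1,\dots,C_{j-1}$ gives $I$, and then $F$. This proves the claim.

There are therefore at most $\mathrm{poly}(n)|\mathcal B|^2$ such quadruples, each responsible for $O(n)$ visits. Using (6), the expected number of visits to $M$ is at most
$$\mathrm{poly}(n)\left(|\mathcal B|+\frac{|\mathcal B|^2}{\eta m_{n-1}}\right)\le\mathrm{poly}(n)\,\frac{r^2m_{n-1}}\eta .$$
The expected number of traversals of any transition obeys a bound of the same form.

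Apply the Cauchy–Schwarz inequality along each route and take expectations. Since there are at least $3m_{n-1}/4$ typical matchings,
$$\Sigma(f)\le\frac4{3m_{n-1}}\sum_{F\text{ typical}}\ \sum_{I\in\Omega}(f(I)-f(F))^2\le\mathrm{poly}(n)\,\frac{r^2}\eta\,D(f).$$
The theorem follows from (1) and Lemma 2.1. □

## 5. Recognising rapid mixing: The permanent again

In this section the inputs are bipartite graphs with $2n$ vertices and a perfect matching. Say that an algorithm *separates* a graph parameter if, for all large $n$, it accepts when the parameter is at most $n^{13}$ and rejects when it is at least $2^{n^{1/10}}$. The constants are chosen for convenience.

**THEOREM 5.1.** *The following are equivalent:*

(i) *the permanent of 0-1 matrices has an fptas;*

(ii) *a deterministic polynomial time algorithm separates $q$ on bipartite graphs;*

(iii) *a deterministic polynomial time algorithm separates $\tau$ on bipartite graphs.*

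For a nonnegative matrix $X$ with positive permanent, write $R_{ij}(X)=\operatorname{per}X_{ij}/\operatorname{per}X$, where $X_{ij}$ omits row $i$ and column $j$. These are the ratios of Lemma 3.3. The main step is to turn a coarse test into a precise measurement of them.

**LEMMA 5.2.** *Assume* (ii) *or* (iii). *Let $B$ be a $k\times k$ matrix with entries in $\{0,\dots,W\}$, with $\operatorname{per}B>0$ and all $R_{uv}(B)\le1$. Let $(i,j)$ be a position, and let $a\in\{1,\dots,W\}$. There is a deterministic algorithm, running in time polynomial in $k$ and $W$, that accepts if $aR_{ij}(B)\le1$ and rejects if $aR_{ij}(B)\ge1+1/W$.*

*Proof.* Let $L=(ckW)^3$, where $c$ is a large integer constant. Form a weighted bipartite graph $H$ from $L$ copies of $B$. For each $t<L$, link column $j$ of copy $t$ to row $i$ of copy $t+1$ by an edge of weight $a$.

Comparing rows and columns in the first $t$ copies shows that a perfect matching uses no link. For the same reason, a near-perfect matching whose holes are row $u$ of copy $s$ and column $v$ of copy $t$ must have $s\le t$, and uses exactly the links between those copies. The contribution of these holes to the weighted ratio $q(H)$ is $R_{uv}(B)$ if $s=t$, and otherwise is
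$$R_{uj}(B)\;a\,(aR_{ij}(B))^{t-s-1}\,R_{iv}(B).$$
Thus $q(H)\le k^2L^2W$ in the case to be accepted. In the case to be rejected,
$$q(H)\ge\frac{(aR_{ij}(B))^L}{a}\ge\frac{2^{L/W}}{W}.$$

Replace each edge of weight $b$ by $b$ internally disjoint paths of length three. The result is a simple bipartite graph $G_0$ with $2n_0$ vertices, where $n_0\le3k^2WL$. Matchings of $G_0$ that cover all the new vertices correspond to matchings of $H$ with the same holes, counted with their weights.

Given any near-perfect matching of $G_0$, consider the paths that have a hole at a new vertex. On each of them replace the matching by the middle edge. This produces a perfect or near-perfect matching that covers all the new vertices. At most two paths change, so each result arises at most $(3n_0+1)^2$ times. Hence
$$q(H)\le q(G_0)\le16n_0^2\,(q(H)+1).$$

Add isolated edges until there are $2n$ vertices, where $n=L^3$. Each added edge increases $q$ by 1. In the case to be accepted,
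$$q\le288k^6W^3L^4+L^3\le n^2,$$
and (2) gives $\tau\le512n^{12}\le n^{13}$. In the case to be rejected, $q\ge2^{L/W}/W\ge2^{n^{1/5}}$, and Theorem 3.1 gives $\tau\ge2^{n^{1/10}}$. Either separating algorithm therefore gives the required answer. □

To keep the hypothesis of the lemma valid while approaching an arbitrary matrix, we combine annealing as in [9] with the one-sided rescaling of Chen, Guo, Vigoda and Yang [4].

*Proof of Theorem* 5.1. An fptas estimates $q$ within a factor of 2, since $m_{n-1}$ is a sum of $n^2$ permanents. So (i) implies (ii). By Theorem 3.1, $\tau\le n^{13}$ forces $q\le100n^{26}$. By (2), $\tau\ge2^{n^{1/10}}$ forces $q$ to be superpolynomial. So (i) also implies (iii).

Now assume (ii) or (iii).

*Estimating the ratios.* Let $X$ be a positive rational $k\times k$ matrix, $k\ge2$, with entries at most 2 and all $R_{uv}(X)\le8$. We show how to find any $R_{ij}(X)$ within an additive error $O(k^4/Q)$, for an integer $Q\ge16k^2$, in time polynomial in $Q$ and the input length.

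Let $B=\lfloor QX\rfloor$, rounding each entry, and let $X'=B/Q$. The weighted matching numbers of $X$ satisfy $m_{k-1}\le8k^2m_k$, and so $m_{k-2}\le64k^4m_k$ by log-concavity. Passing from $X$ to $X'$ lowers each entry by at most $1/Q$. It therefore lowers the permanent by at most $m_{k-1}/Q$, and each subpermanent of order $k-1$ by at most $m_{k-2}/Q$. Consequently $\operatorname{per}B>0$, and
$$|R_{uv}(X')-R_{uv}(X)|=O(k^4/Q),\qquad R_{uv}(B)=\frac{R_{uv}(X')}{Q}\le\frac{16}{Q}\le1.$$

Apply Lemma 5.2 with $W=Q^2$ for every $a\le W$. The value $a=1$ is accepted; let $a$ now be the largest accepted value. Then $aR_{ij}(B)<1+1/W$. If $a<W$, we also have $(a+1)R_{ij}(B)>1$, whence $a+1>Q/16$. If $a=W$, then $Q/a$ and $R_{ij}(X')$ are both at most $2/Q$. In either case $Q/a$ is within $O(1/Q)$ of $R_{ij}(X')$, and is the required estimate.

*Keeping the ratios bounded.* Call a positive matrix $X$ *balanced* if $\frac12\le R_{1j}(X)\le2$ for every $j$, and every row other than the first has largest entry 1. If $i\ne1$ and $x_{il}=1$, Lemma 3.3 gives
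$$R_{1l}(X)\,R_{ij}(X)\le R_{1j}(X).$$
So all the ratios of a balanced matrix are at most 4. Its entries are at most 2, because $x_{1j}R_{1j}(X)\le1$.

Halving one entry of a balanced matrix changes each ratio by a factor of at most 2. The estimator therefore still applies, and $\frac14\le R_{1j}\le4$. Estimate each $R_{1j}$ within $\frac1{100}$, and use the estimate to choose a power of two $c_j$ within a factor of 2 of $R_{1j}$. Multiply column $j$ by $c_j$, which divides $R_{1j}$ by $c_j$. Then divide each row other than the first by its largest entry, which leaves every $R_{1j}$ unchanged. The matrix is balanced again.

*Annealing.* Let $A$ be a $k\times k$ 0-1 matrix, and let $0<\varepsilon\le1$. We may assume that $k\ge2$ and, after a matching test, that $\operatorname{per}A>0$. Start with the all-ones matrix, whose permanent is $k!$. Repeatedly halve single entries in the positions where $A$ is zero, until all such entries are at most $\varepsilon/(4\,k!)$. The number $s$ of steps is polynomial, and the final permanent approximates $\operatorname{per}A$ within ratio $1+\varepsilon/4$.

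Halving $x_{ij}$ multiplies the permanent of $X$ by
$$1-\tfrac12x_{ij}R_{ij}(X)\in[\tfrac12,1].\tag{9}$$
This factor is invariant under row and column scaling, so we may evaluate it on a balanced scaling of the current matrix. The all-ones matrix becomes balanced when its first row is divided by $2^{\lceil\log_2k\rceil}$, and we restore balance after each step as above. All entries remain powers of two, and their exponents change by $O(1)$ per step.

Take $Q$ to be a sufficiently large constant multiple of $k^4(s+1)/\varepsilon$. Then $k!$ times the product of the estimated factors (9) approximates $\operatorname{per}A$ within ratio $1+\varepsilon$. This proves (i). □

*Remark.* The reduction also works with a randomised separating algorithm of exponentially small error, such as the test in [8, § 5]. That test was introduced to detect the matrices that the algorithm of [8] could not handle. Used as a subroutine in the reduction above, it approximates every 0-1 permanent.

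## 6. Open problems

(i) Does rapid mixing force $r$ to be polynomially bounded? For bipartite graphs it does, by Corollary 3.2 and the inequality $r\le q$. A positive answer in general would make Theorem 4.1 a characterisation for all graphs. We have not been able to decide this.

(ii) Does Corollary 3.2 extend to classes of nonbipartite graphs that are closed under taking induced subgraphs? The family in Corollary 4.2(a) is not closed in this way.

(iii) Would a deterministic test for amenability in general graphs give an fptas for counting their perfect matchings? The rescaling in § 5 depends on Lemma 3.3, whose proof uses bipartiteness.
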